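# De-noising in an orthonormal basis chosen from a library, with no logarithmic price for the choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $y=s+z$ in $\mathbb R^n$, with $z$ standard Gaussian white noise, and choose from a library $\mathcal L$ an orthonormal basis in which to threshold. Donoho and Johnstone showed that the loss can be kept within a factor of order $\log M$ of the smallest ideal risk $\mathcal R(s,\mathcal B)=\sum_i\min(s_i^2[\mathcal B],1)$, where $M$ is the number of vectors in the library. Later refinements still charge a logarithm for each retained coefficient. We show that, for wavelet packets and cosine packets, choosing the basis costs only a constant per coefficient.

Let $\mathcal P(s,\mathcal B)$ be the minimax risk of a statistician who is told the basis $\mathcal B$ and the values of all coefficients $s_i[\mathcal B]$, but not their positions. Our estimator $\hat s$ selects a basis and a hard threshold by minimizing an additive entropy.

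Theorem: *For $0<\delta\le1/5$ and every signal $s$,*
$$E\|\hat s-s\|^2\le\min_{\mathcal B\in\mathcal L}\Big\{(1+5\delta)\,\mathcal P(s,\mathcal B)+C_\delta\,\Gamma\,\big(1+\mathcal R(s,\mathcal B)\big)\Big\}.$$
*Here $\Gamma$ depends only on the library. It is always $O(\log M)$, and for wavelet packets and cosine packets it is bounded independently of $n$.*

For these two libraries the estimator takes $O(n\log^2n)$ operations. Its risk is within a constant factor, and an additive constant, of the risk of the best thresholding rule in the best basis. The proof rests on a Kraft inequality for orthonormal subsets of a dictionary, with weights that depend on the signal.

**Key Words.** Wavelet Packets. Cosine Packets. Best Basis. Oracle Inequalities. Compound Decisions. Counting Independent Sets.

## 1 Introduction

Consider the observations
$$y_i=s_i+z_i,\qquad i=1,\dots,n,\tag{1}$$
where $n\ge2$ and the $z_i$ are independent $N(0,1)$. An estimator is judged by its risk $E\|\hat s-s\|^2$, the norm being Euclidean. Thresholding works well in a basis that compresses $s$. The libraries of Coifman, Meyer and Wickerhauser [4, 5] offer exponentially many bases, together with a fast search among them.

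Donoho and Johnstone [7] proved that such a search can be run on noisy data at the cost of a logarithmic factor over the ideal risk. A logarithm is unavoidable in the worst case, even for one basis. In a known basis, however, it is paid only on coefficients too small to be detected reliably: a large coefficient costs hard thresholding a bounded amount. The bound of [7], like its successors in model selection and aggregation [1, 2, 14, 17], charges the logarithm on large coefficients too. These bounds therefore do not say how much is lost by not knowing the basis.

We show that for the packet libraries the loss is at most a constant factor, for every signal. We also identify a geometric quantity that controls the price of a large coefficient in a general library.

## 2 Attainable De-noising in a fixed basis

Write $v[\mathcal B]$ for the coefficients of $v$ in the orthonormal basis $\mathcal B$, and put $\theta=s[\mathcal B]$. The ideal risk of [6] is
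$$\mathcal R(s,\mathcal B)=\mathcal R(\theta)=\sum_i\min(\theta_i^2,1).$$
It requires an oracle that knows *where* the large coefficients are. Compound decision theory [9, 10] uses an oracle that knows all their *values* but not their positions. We define its risk as
$$\mathcal P(s,\mathcal B)=\mathcal P(\theta)=\inf_{\hat\theta}\max_\sigma E\|\hat\theta(\theta_\sigma+z)-\theta_\sigma\|^2,$$
where $\theta_\sigma$ runs over the rearrangements of $\theta$ and the infimum is over all estimators.

Call a rule *symmetric* if it commutes with permutations of the coordinates. Its risk is the same at every $\theta_\sigma$, and so is at least $\mathcal P(\theta)$. The soft thresholding inequality of [6] thus gives
$$\mathcal P(\theta)\le(2\log n+1)(1+\mathcal R(\theta)).\tag{2}$$
But $\mathcal P$ can be much smaller. With $C$ an absolute constant,
$$\mathcal P(\theta)\le\sum_i\theta_i^2\,1_{\{|\theta_i|\le4\sqrt{\log n}\}}+C(1+\mathcal R(\theta)).\tag{3}$$
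To see this, let $\xi$ denote a standard normal variable and $\Phi$ its distribution function. Hard thresholding at $t=2\sqrt{\log n}$ has coordinate risk
$$\theta_i^2\Pr(|\theta_i+\xi|\le t)+E\xi^21_{\{|\theta_i+\xi|>t\}}.$$
If $|\theta_i|>2t$, the first term is at most $\theta_i^2\Phi(-|\theta_i|/2)\le2$. The second is always at most $1$, and is at most $C/n$ if $|\theta_i|\le1$.

Call a rule a *shrinkage rule* if each $\hat\theta_i$ lies between $0$ and $y_i[\mathcal B]$. If $\theta_i\ge0$ and $z_i[\mathcal B]\le-1$, such a rule errs by at least $\min(\theta_i,1)$, and likewise with signs reversed. Since $\Phi(-1)>1/7$, every symmetric shrinkage rule has
$$E\|\hat\theta-\theta\|^2\ge\max\{\mathcal P(\theta),\ \mathcal R(\theta)/7\}.\tag{4}$$
This class contains hard and soft thresholding at every level. It also allows levels chosen symmetrically from the data, as in SURE or false discovery rate thresholding.

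## 3 Attainable De-noising in an adaptively chosen basis

Let $\mathcal L$ be a finite library of orthonormal bases. Its *atoms* are the $M$ distinct vectors occurring in these bases. Put $\mathcal R^*=\min_{\mathcal B}\mathcal R(s,\mathcal B)$. For each $\lambda>8$, the theorem of [7] gives an estimator for which, with probability above $1-e/M$,
$$\|\hat s-s\|^2\le(1-8/\lambda)^{-1}\lambda^2\big(1+\sqrt{2\log M}\big)^2\,\mathcal R^*.\tag{5}$$

We describe the library by two numbers in place of $M$. Fix $q\ge2$. The first number measures how strongly the atoms cluster. It is any $\mu$ such that
$$\sum_{\psi}|\langle\phi,\psi\rangle|^q\le\mu\qquad\text{for every atom }\phi,\tag{6}$$
the sum being over all atoms. Necessarily $\mu\ge1$.

For the second, call any subset $S$ of a basis in $\mathcal L$ a *model*; the empty set is included. Let $N\ge n$ satisfy
$$\sum_{S}e^{-\Lambda|S|/2}\le\exp\big(N\Lambda e^{-\Lambda/2}\big)\qquad\text{for all }\Lambda\ge11,\tag{7}$$
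the sum being over all models. One may always take $\mu=N=M$, since $\sum_Sw^{|S|}\le(1+w)^M$.

By a *packet library* we mean a dyadic cosine packet library, or a periodized wavelet packet library built from finite orthogonal filters with at least two nonzero taps each. The Haar and Daubechies filters are examples. Details precede Lemma 10.

Fix $0<\delta\le1/5$, and set
$$\kappa=\frac4\delta\Big(\log\mu+3q\log\frac{20q^2}{\delta}\Big),\qquad p(\Lambda)=2N\Lambda^3e^{-\Lambda/2}.$$
Let $G$ consist of the integers $\Lambda\ge\kappa$, up to and including the first one with $p(\Lambda)\le1$. As $\kappa>700$, we have $p(\Lambda)\le Ne^{-\Lambda/4}$ on $G$, so
$$\max G\le\kappa+4\log N+1.\tag{8}$$
Define the entropy
$$\mathcal E(y,\mathcal B,\Lambda)=\sum_i\Big(y_i^2[\mathcal B]\,1_{\{y_i^2[\mathcal B]\le\Lambda\}}+\kappa\,1_{\{y_i^2[\mathcal B]>\Lambda\}}\Big)+p(\Lambda).$$
Let $(\hat{\mathcal B},\hat\Lambda)$ minimize it over $\mathcal L\times G$, with ties broken by a fixed rule, and put
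$$\hat s_i[\hat{\mathcal B}]=y_i[\hat{\mathcal B}]\,1_{\{y_i^2[\hat{\mathcal B}]>\hat\Lambda\}}.$$
In [7] a retained coefficient is charged the squared threshold. Here it is charged only $\kappa$.

**Theorem 1** *Let $h=\log(eN/n)$ and*
$$\Gamma=\log\mu+\min\{h^3,\ \log(eN)\}.$$
*There is a constant $C$, depending only on $\delta$ and $q$, such that for every library and every $s\in\mathbb R^n$,*
$$E\|\hat s-s\|^2\le\min_{\mathcal B\in\mathcal L}\Big\{(1+5\delta)\,\mathcal P(s,\mathcal B)+C\,\Gamma\,\big(1+\mathcal R(s,\mathcal B)\big)\Big\}.\tag{9}$$
*For a packet library one may take $q=3$, $N=n$ and $\mu$ independent of $n$. Then $\Gamma$ is independent of $n$.*

By (2), the choice $\mu=N=M$ already makes the right side $O(\log M)(1+\mathcal R^*)$. For packets, (4) turns (9) into a comparison with no logarithm.

**Corollary 2** *For a packet library, with $\delta=1/5$, every signal satisfies*
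$$E\|\hat s-s\|^2\le C\Big(1+\min_{\mathcal B\in\mathcal L}\ \inf_{\tilde s}E\|\tilde s-s\|^2\Big).$$
*The infimum is over all symmetric shrinkage rules in the basis $\mathcal B$. The constant $C$ depends only on the filters, and is absolute for cosine packets.*

For example, let $s$ have $k\ge1$ nonzero coefficients in some unknown packet basis, at arbitrary positions, each exceeding $4\sqrt{\log n}$ in size. By (3) and (9) the risk is $O(k)$. This is the order one would get from knowing both the basis and the positions. The bounds of [1, 2, 14, 17] give $k\log(eM/k)$ for such a representation.

For each $\Lambda$ the entropy is additive, so the algorithm of [5] minimizes it over a packet library. By (8) there are $O(\log n)$ values of $\Lambda$. The whole computation takes $O(n\log^2n)$ operations.

There is also a version in probability, with a single threshold.

**Theorem 3** *Replace $G$ by the one value $\Lambda=(1+2\sqrt{\log M})^2$. For every library, every $s$ and every $x>0$, with probability at least $1-1/M-2e^{-x}$,*
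$$(1-\delta)\|\hat s-s\|^2\le\min_{\mathcal B\in\mathcal L}\Big\{(1+\delta)\sum_is_i^2[\mathcal B]\,1_{\{s_i^2[\mathcal B]\le4\Lambda\}}+2\kappa\,\mathcal R(s,\mathcal B)\Big\}+\frac{8x}{\delta}.$$
*If $\mathcal R^*<1$, then $\|\hat s-s\|^2=\mathcal R^*$ on the same event.*

Taking $x=\log(2M)$ and $\mu\le M$ recovers (5) up to the numerical constant. Each large coefficient now costs $O(\log(e\mu))$ instead of $O(\log M)$. This dependence on $\mu$ cannot be improved, in either theorem.

**Proposition 4** *For all integers $D\ge2$ and $k\ge1$, there is a library in dimension $n=k(D+1)$ that has $M\le3n$ and satisfies (6) with $\mu=3D$, together with a finite set of signals, such that:*

*(a) each signal has a basis with $\mathcal R(s,\mathcal B)=k$ and $\mathcal P(s,\mathcal B)\le1$;*

*(b) every estimator has risk at least $ck\log D$ at one of the signals, where $c>0$ is absolute.*

*The nonzero coefficients in (a) can be taken arbitrarily large.*

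## 4 Proof by Local Complexity Argument

Write $v_\phi=\langle v,\phi\rangle$. For a model $S$, let $P_S$ be the projection onto its span, and put
$$b(S)=\|s-P_Ss\|^2,\qquad c(S)=\langle z,s-P_Ss\rangle.$$
Define the *complexity* and the *fluctuation*
$$K(S)=\|y-P_Sy\|^2-\|z\|^2+\kappa|S|,$$
$$X(S)=2|c(S)|+2\|P_Sz\|^2-\delta\,b(S)-\kappa|S|.$$
Let $S(\mathcal B,\Lambda)=\{\phi\in\mathcal B:y_\phi^2>\Lambda\}$. Call an atom *supported* if $|s_\phi y_\phi|>1$, and set
$$W_1=\max\{X(S):\text{ every }\phi\in S\text{ is supported}\},$$
$$F_\Lambda=\max\{\|P_Sz\|^2:\ z_\phi^2>\Lambda-2\text{ for every }\phi\in S\}.$$
Both maxima are over models, and both include the empty model. We begin with three observations.

**K1.** The entropy equals $K(S(\mathcal B,\Lambda))+p(\Lambda)+\|z\|^2$, and $\hat s=P_{\hat S}y$ with $\hat S=S(\hat{\mathcal B},\hat\Lambda)$.

**K2.** Every model satisfies
$$(1-\delta)\|P_Sy-s\|^2\le K(S)+X(S),\qquad K(S)\le(1+\delta)b(S)+2\kappa|S|+X(S).$$
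Indeed, $K(S)=b(S)+2c(S)-\|P_Sz\|^2+\kappa|S|$, while $\|P_Sy-s\|^2=b(S)+\|P_Sz\|^2$.

**K3.** For $\Lambda\in G$ we have $X(S(\mathcal B,\Lambda))\le W_1+2F_\Lambda$.

To check K3, split $S=S(\mathcal B,\Lambda)$ into its supported part $S_1$ and the remainder $S_0$. On $S_0$ we have $|s_\phi y_\phi|\le1$ and $y_\phi^2>\Lambda$. Hence $s_\phi^2\le1$, $|s_\phi z_\phi|\le2$ and $z_\phi^2>\Lambda-2$. By orthonormality,
$$X(S)-X(S_1)\le\sum_{\phi\in S_0}\big(2|s_\phi z_\phi|+2z_\phi^2+\delta s_\phi^2-\kappa\big)\le2F_\Lambda.$$

These observations lead to the following bound, in which
$$H(\theta,t)=\sum_i\theta_i^2\,\Phi(t-|\theta_i|).$$

**Risk Bound.** *For every $\mathcal B\in\mathcal L$ and $\Lambda\in G$, with $\theta=s[\mathcal B]$,*
$$(1-\delta)E\|\hat s-s\|^2\le(1+\delta)H(\theta,\sqrt\Lambda)+4\kappa(1+\mathcal R(\theta))+3p(\Lambda).\tag{10}$$

Put $W_0=\max_{\Lambda\in G}(2F_\Lambda-p(\Lambda))_+$ and $W=W_0+W_1$. By K3, $X(S(\mathcal B,\Lambda))\le p(\Lambda)+W$ for all pairs $(\mathcal B,\Lambda)$. With $S=S(\mathcal B,\Lambda)$, K1 and K2 give
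$$\begin{aligned}(1-\delta)\|\hat s-s\|^2&\le K(\hat S)+p(\hat\Lambda)+W\\&\le K(S)+p(\Lambda)+W\\&\le(1+\delta)b(S)+2\kappa|S|+2p(\Lambda)+2W.\end{aligned}\tag{11}$$
We take expectations term by term. First, $Eb(S)\le H(\theta,\sqrt\Lambda)$. Next, Markov's inequality shows that the $i$th atom of $\mathcal B$ is supported with probability at most
$$\min\{1,\theta_i^2(1+\theta_i^2)\}\le2\min(1,\theta_i^2).$$
An unsupported member of $S$ has $z_\phi^2>\Lambda-2$, an event of probability at most $e^{-\Lambda/2}$ by (14) below. Since $\kappa\le\Lambda$ and $n\le N$,
$$2\kappa E|S|\le4\kappa\mathcal R(\theta)+2\kappa ne^{-\Lambda/2}\le4\kappa\mathcal R(\theta)+p(\Lambda).$$
Finally, Lemmas 5 and 8 below and Jensen's inequality give $2EW\le(8/\delta)\log2+24\le\kappa$. This proves (10).

**Proof of Theorem 1.** Fix $\mathcal B$, and put $\theta=s[\mathcal B]$ and $k=1+\mathcal R(\theta)$. Let $\Lambda$ be the least member of $G$ with $p(\Lambda)\le k$. We have $\kappa\le C\Gamma$. Also $e^\delta(1+\delta)/(1-\delta)\le1+5\delta$ on $[0,1/5]$, by convexity and a check at the endpoints. In view of (10), it suffices to show that
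$$H(\theta,\sqrt\Lambda)\le e^\delta\,\mathcal P(\theta)+C\Gamma k.\tag{12}$$

The $i$th term on the left is $\theta_i^2\Pr(\sqrt\Lambda+\xi\ge|\theta_i|)$. By Markov's inequality it is at most $\min(\theta_i^2,\Lambda+1)$, so $H(\theta,\sqrt\Lambda)\le(\Lambda+1)k$. Together with (8), this proves (12) whenever $\Lambda\le\kappa+1+C_1h^3$. Here $C_1$ is a large constant depending only on $\delta$.

Suppose instead that $\Lambda>\kappa+1+C_1h^3$. Then $\Lambda-1\in G$ and $p(\Lambda-1)>k$, which implies
$$ne^{-\Lambda/2}/k\ge e^{-h}/(2\Lambda^3).$$
Put $a=\Lambda^{1/6}$ and $t=\sqrt\Lambda-\delta/(2a)$. Then $\Lambda-t^2\ge\delta\Lambda^{1/3}/2$. Moreover $\Lambda>C_1$ and $h\le(\Lambda/C_1)^{1/3}$. For $C_1$ large enough we get $a,t\ge2$ and
$$\frac{ne^{-t^2/2}}{k}\ge\frac{\exp(\delta\Lambda^{1/3}/8)}{2\Lambda^3}\ge\Lambda^2\ge t^4.$$
Lemma 9 now gives $H(\theta,t)\le\mathcal P(\theta)+Ck$.

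It remains to pass from $t$ to $\sqrt\Lambda$. The Mills ratio bound $(\log\Phi)'(x)\le1+\max(-x,0)$ shows that $(\log\Phi)'\le2a$ on $[-a-1,\infty)$. Hence
$$\Phi(\sqrt\Lambda-|\theta_i|)\le e^\delta\,\Phi(t-|\theta_i|)\qquad\text{if }|\theta_i|\le\sqrt\Lambda+a.$$
There are fewer than $k$ other indices. Each contributes at most $E(\sqrt\Lambda+\xi)^21_{\{\xi>a\}}$ to $H(\theta,\sqrt\Lambda)$, and this is at most $1$ for large $C_1$. So $H(\theta,\sqrt\Lambda)\le e^\delta H(\theta,t)+k$, and (12) follows. The assertion about packets is Lemma 10. ∎

**Proof of Theorem 3.** By a union bound and Lemma 5, with the stated probability we have both $\max_\phi|z_\phi|\le\sqrt\Lambda-1$ and $W_1\le4x/\delta$. On this event, an atom with $y_\phi^2>\Lambda$ has $|s_\phi|>1$ and is therefore supported. An atom with $y_\phi^2\le\Lambda$ has $s_\phi^2\le4\Lambda$. Thus every $S=S(\mathcal B,\Lambda)$ satisfies
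$$X(S)\le4x/\delta,\qquad|S|\le\mathcal R(s,\mathcal B),\qquad b(S)\le\sum_is_i^2[\mathcal B]1_{\{s_i^2[\mathcal B]\le4\Lambda\}}.$$
Now apply K2 and $K(\hat S)\le K(S)$. If $\mathcal R^*<1$, then $\|s\|^2=\mathcal R^*<1$. No atom passes the threshold, and $\hat s=0$. ∎

### The supported atoms

**Lemma 5** $E\exp(\delta W_1/4)\le2$.

**Proof.** Put $u=\delta s/\sqrt8$. For a fixed model $S$, the variables $z_\phi$, $\phi\in S$, are independent standard normals. They are also independent of $c(S)\sim N(0,b(S))$, and
$$E\exp\Big(\frac\delta4\big(2|c(S)|-\delta b(S)\big)\Big)\le2e^{-\delta^2b(S)/8}=2e^{-\|u-P_Su\|^2}.$$
Bounding the maximum by a sum, and using $\delta/2\le1/10$, gives
$$Ee^{\delta W_1/4}\le2\sum_Se^{-\|u-P_Su\|^2}\prod_{\phi\in S}m_\phi,\qquad m_\phi=e^{-\delta\kappa/4}\,E\,e^{\xi^2/10}1_{\{|s_\phi(s_\phi+\xi)|>1\}}.$$
The indicator is at most $\min(1,|s_\phi|)^{3q}(1+|\xi|)^{3q}$. Furthermore,
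$$(1+|\xi|)^{3q}\le(3q/e)^{3q}e^{1+|\xi|}\le(3q/e)^{3q}e^{2+\xi^2/4},\qquad e^2Ee^{0.35\xi^2}<14.$$
Since $\min(1,|s_\phi|)\le(\sqrt8/\delta)\min(1,|u_\phi|)$ and $3\sqrt8/e<3.2$, the definition of $\kappa$ yields
$$m_\phi\le\frac{14}{\mu}\Big(\frac{0.16}{q}\Big)^{3q}\min(1,|u_\phi|)^{3q}\le\frac{\min(1,|u_\phi|)^{3q}}{2\mu(30q^3)^q}.$$
The last step uses $28(30\cdot0.16^3)^q<1$. Lemma 6 completes the proof. ∎

The next inequality replaces the usual union bound over $\binom Mk$ models. Neither $M$ nor $n$ appears in it.

**Lemma 6** *Let $\gamma=2\mu(30q^3)^q$. For every $u\in\mathbb R^n$,*
$$\sum_Se^{-\|u-P_Su\|^2}\prod_{\phi\in S}\frac{\min(1,|u_\phi|)^{3q}}{\gamma}\le1,$$
*where the sum is over all orthonormal sets of atoms.*

**Proof.** Atoms with $u_\phi=0$ may be discarded. Put an atom in class $j\in\mathbb Z$ if $2^j\le|u_\phi|<2^{j+1}$. Set
$$w_j=\frac2\gamma\min(1,2^{j+1})^{3q},\qquad a_j=3q^3(\mu w_j)^{1/q}4^{-j}=\frac{4^{-j}\min(1,8^{j+1})}{10}.$$
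Given $S$, let $S_j$ be its part in class $j$ and $S_{>j}$ its part in higher classes. Put $r_j=u-P_{S_{>j}}u$. Each $\phi\in S_j$ is orthogonal to $S_{>j}$, so
$$|\langle r_j,\phi\rangle|=|u_\phi|\ge2^j.$$
Lemma 7, applied to $2^{-j}r_j$, shows that for each fixed $S_{>j}$,
$$\sum_{S_j}w_j^{|S_j|}e^{-a_j\|r_j\|^2}\le1.$$
Only finitely many classes contain atoms. Summing over these in turn, starting with the lowest, gives
$$\sum_S\prod_jw_j^{|S_j|}e^{-a_j\|r_j\|^2}\le1.\tag{13}$$
By orthonormality,
$$\|r_j\|^2=\|u-P_Su\|^2+\sum_{i\le j}\sum_{\phi\in S_i}u_\phi^2.$$
Now $\sum_{j\in\mathbb Z}a_j=(16/3+4)/10<1$. For $\phi$ in class $i$ we have $u_\phi^2\sum_{j\ge i}a_j\le8/15<\log2$. Therefore
$$\sum_ja_j\|r_j\|^2\le\|u-P_Su\|^2+|S|\log2.$$
Insert this in (13), and use $w_j/2\ge\min(1,|u_\phi|)^{3q}/\gamma$ on class $j$. ∎

**Lemma 7** *Let $u\in\mathbb R^n$, $0<w\le1$ and $U=\{\phi:|u_\phi|\ge1\}$. Then*
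$$\sum_{S\subset U,\ S\text{ orthonormal}}w^{|S|}\le\exp\big(3q^3(\mu w)^{1/q}\|u\|^2\big).$$

**Proof.** We adapt the maximum-degree argument of Kleitman and Winston [12] to the graph that joins non-orthogonal atoms. Assume $u\ne0$, and let $T\subset U$ have $m\ge1$ elements.

The Gram matrix of $T$ has the same largest eigenvalue as $\sum_{\phi\in T}\phi\phi^{\mathsf T}$. This eigenvalue is at least $m/\|u\|^2$, and at most the largest absolute row sum of the Gram matrix. By Hölder's inequality, some $\phi\in T$ therefore satisfies
$$m/\|u\|^2\le\sum_{\psi\in T}|\langle\phi,\psi\rangle|\le\mu^{1/q}d^{1-1/q}.$$
Here $d\ge1$ counts the members of $T$ not orthogonal to $\phi$, including $\phi$ itself. Put
$$m_0=\mu^{1/q}\|u\|^2(2q^2/w)^{1-1/q},\qquad x=m/m_0,\qquad\pi_m=w\min(1,x^{-1-1/q}).$$
Then $d\ge(2q^2/w)x^{q/(q-1)}$. We claim that
$$w\le\pi_m(1+\pi_m)^{d-1}.$$
This is immediate if $x\le1$. If $x>1$, then $d\ge2$. Using $x^\alpha\ge e\alpha\log x$ for $\alpha>0$, we get
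$$(d-1)\log(1+\pi_m)\ge\frac{d\pi_m}4\ge\frac{q^2}2x^{1/(q(q-1))}\ge\frac{eq}{2(q-1)}\log x\ge\Big(1+\frac1q\Big)\log x,$$
which proves the claim.

Let $Z(T)$ be the sum of $w^{|S|}$ over orthonormal $S\subset T$, and let $\Pi_m=\prod_{j=1}^m(1+\pi_j)$. We show by induction that $Z(T)\le\Pi_{|T|}$; both sides equal $1$ for empty $T$. Separate the sets that omit $\phi$ from those that contain it. Since $\pi_j$ is nonincreasing,
$$Z(T)\le\Pi_{m-1}+w\,\Pi_{m-d}\le\Pi_{m-1}\big(1+w(1+\pi_m)^{-(d-1)}\big)\le\Pi_m.$$
Finally, comparison with an integral gives
$$\log Z(U)\le\sum_{j\ge1}\pi_j\le(1+q)\,w\,m_0\le3q^3(\mu w)^{1/q}\|u\|^2.\qquad∎$$

### The unsupported atoms

**Lemma 8** $EW_0\le12$.

**Proof.** We use $\Pr(\xi^2>v)\le\sqrt{2/(\pi v)}\,e^{-v/2}$. For $\Lambda\ge700$, a change of variable gives
$$E\,e^{\xi^2/\Lambda}1_{\{\xi^2>\Lambda-2\}}\le(1-2/\Lambda)^{-1/2}\Pr(\xi^2>\Lambda-4)\le e^{-\Lambda/2}.\tag{14}$$
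Put $\nu=N\Lambda e^{-\Lambda/2}$ and $x_\Lambda=\Lambda\nu$, so that $p(\Lambda)=2\Lambda x_\Lambda$. By independence within each model and by (7),
$$Ee^{F_\Lambda/\Lambda}\le\sum_Se^{-\Lambda|S|/2}\le e^\nu.$$
For $f,x\ge0$ we have $(f-x)_+\le e^{-x}(e^f-1)$. Hence
$$E(2F_\Lambda-p(\Lambda))_+\le2\Lambda e^{-x_\Lambda}(e^\nu-1)\le2x_\Lambda e^{-x_\Lambda/2}.$$
Since $x_{\Lambda+1}\le\frac23x_\Lambda$, summing over $G$ gives
$$EW_0\le6\sum_{\Lambda\in G}(x_\Lambda-x_{\Lambda+1})e^{-x_\Lambda/2}\le6\int_0^\infty e^{-x/2}dx=12.\qquad∎$$

### Lower bounds

We use the familiar device of hiding one spike in each of several independent blocks [11]. Let $J$ be uniform on $\{1,\dots,m\}$, and suppose $v_J+z$ is observed. The Bayes risk for estimating $v_J$ is $\frac12E\|v_J-v_{J'}\|^2$, where $J'$ is a fresh draw from the posterior. Let $\rho$ be the least probability of error in guessing $J$. Then
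$$\text{Bayes risk}\ \ge\ \frac\rho2\min_{j\ne l}\|v_j-v_l\|^2.\tag{15}$$
If $v_j=v_0+ae_j$ with orthonormal $e_j$, the maximum likelihood guess is optimal. For every $t$ we then have
$$\rho=\Pr\Big(|a|+z_1<\max_{2\le j\le m}z_j\Big)\ge\Phi(t-|a|)-\Phi(t)^{m-1}.\tag{16}$$

**Lemma 9** *Let $k=1+\mathcal R(\theta)$. If $t\ge2$ and $ne^{-t^2/2}\ge kt^4$, then $H(\theta,t)\le\mathcal P(\theta)+Ck$, with $C$ absolute.*

**Proof.** Let $I=\{i:1<|\theta_i|\le2t\}$, so that $|I|<k$. An index outside $I$ contributes at most $2\min(\theta_i^2,1)$ to $H(\theta,t)$.

Put $\zeta=\sqrt{2k/n}\le\sqrt2/t^2<1$. At least $n/2$ indices have $|\theta_j|\le\zeta$. From these, choose disjoint sets $A_i$, $i\in I$, each of size $m=\lfloor n/(2k)\rfloor$. Independently for each $i\in I$, exchange $\theta_i$ with the entry at a uniformly chosen $j\in A_i$. This defines a prior on rearrangements of $\theta$. Its Bayes risk is at most $\mathcal P(\theta)$, and equals the sum of the Bayes risks of the blocks $A_i\cup\{i\}$.

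In block $i$, the possible means have the form
$$v_j=v_0+\theta_ie_j+\theta_j(e_i-e_j),\qquad j\in A_i.$$
Their squared distances are at least $2(|\theta_i|-\zeta)^2$. The last term has norm at most $\sqrt2\zeta$, so deleting it changes each observation law by at most $\zeta$ in total variation.

Next, $m-1\ge n/(4k)$ and $1-\Phi(t)\ge e^{-t^2/2}/(4t)$. Hence $\Phi(t)^{m-1}\le e^{-t^3/16}$. By (16), the least error probability in the block satisfies
$$\rho\ge\Phi(t-|\theta_i|)-e^{-t^3/16}-\zeta.$$
By (15), the Bayes risk of the block is at least
$$(|\theta_i|-\zeta)^2\rho\ \ge\ \theta_i^2\Phi(t-|\theta_i|)-4t\zeta-4t^2\big(e^{-t^3/16}+\zeta\big).$$
The subtracted terms are bounded by an absolute constant. Sum over $i\in I$. ∎

**Proof of Proposition 4.** Divide the coordinates into $k$ blocks, each with unit vectors $e_0,\dots,e_D$. In each block choose $j\in\{1,\dots,D\}$ and rotate the pair $e_0,e_j$ through a fixed angle $\omega$, leaving the other vectors alone. The library consists of all bases so obtained. Each block has at most $3D$ atoms, and different blocks are orthogonal. This gives the bounds on $M$ and $\mu$.

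The signals equal $A(\cos\omega\,e_0+\sin\omega\,e_j)$ in each block, with $j$ depending on the block. Take any $A>\max(1,\sqrt{\log D})$ with $nA^2\Phi(-A/2)\le1$, and choose $\omega$ so that $A\sin\omega=\sqrt{\log D}$. In its own basis a signal has $k$ coefficients equal to $A$ and the rest zero. So $\mathcal R=k$. Rounding each coordinate to the nearer of $0$ and $A$ shows that $\mathcal P\le1$.

Now choose the indices $j$ independently and uniformly. By (15), the Bayes risk is at least $k\rho\log D$, with $\rho$ given by (16) for $m=D$ and $a=\sqrt{\log D}$. This $\rho$ is positive for every $D$. It tends to $1$ as $D\to\infty$, as one sees by taking $t=\sqrt{1.5\log D}$. Hence $\inf_D\rho>0$. ∎

### The packet libraries

Here $n$ is a power of two, and the library is indexed by a complete binary tree. A node at depth $j$ carries a subspace of dimension $n_j=n2^{-j}$, with an orthonormal basis. The root carries $\mathbb R^n$, and each internal node's subspace is the orthogonal sum of those of its children. A library basis is the union of the bases at the leaves of a pruned tree. In particular, the atoms at any one depth form an orthonormal basis of $\mathbb R^n$.

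For cosine packets we need only that an atom at depth $j$ has at most $2n_j$ nonzero entries, each of size at most $2n_j^{-1/2}$.

For wavelet packets, let the filters $g_0,g_1$ each be supported in $L$ consecutive integers and have at least two nonzero taps. Put
$$(A_\epsilon v)(l)=\sum_mg_\epsilon(m-2l)v(m),\qquad\epsilon\in\{0,1\}.$$
Orthogonality of the filters means that $v\mapsto(A_0v,A_1v)$ is unitary from $\ell^2(\mathbb Z)$ onto $\ell^2(\mathbb Z)^2$. The coefficients at the children of a node are obtained by applying the periodized $A_0,A_1$ to the coefficients at that node.

**Lemma 10** *A packet library satisfies (7) with $N=n$, and (6) with $q=3$ and $\mu$ independent of $n$.*

**Proof.** Counting atoms with their tree labels can only increase the sums concerned.

For (7), put $w=e^{-\Lambda/2}$. Define $Z_j=(1+w)^{n_j}$ at the greatest depth, and at smaller depths set
$$Z_j=Z_{j+1}^2+(1+w)^{n_j}-1.$$
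A model in the subtree of a node is either a nonempty subset of that node's basis, or a union of models from its two children. Hence $\sum_Sw^{|S|}\le Z_0$. Since $Z_{j+1}^2\ge(1+w)^{n_j}$,
$$Z_j\le Z_{j+1}^2\big(2-(1+w)^{-n_j}\big)\le Z_{j+1}^2\,e^{\min(1,\,n_jw)}.$$
Iterating, we find for $\Lambda\ge11$ that
$$\log Z_0\le nw+n\sum_{i\ge1}\min(2^{-i},w)\le nw\big(3+\log_2(1/w)\big)\le n\Lambda w.$$

For (6), let $\chi_d$ be the largest absolute inner product between atoms whose depths differ by $d$. Parseval's identity at each depth gives
$$\sum_\psi|\langle\phi,\psi\rangle|^3\le1+2\sum_{d\ge1}\chi_d.$$
It suffices to show that $\chi_d$ decays geometrically, uniformly in $n$. For cosine packets, the bound $|\langle\phi,\psi\rangle|\le\|\phi\|_\infty\|\psi\|_1$, with $\psi$ the deeper atom, gives $\chi_d\le3\cdot2^{-d/2}$.

For wavelet packets, call a sequence *short* if it is supported in $L$ consecutive integers. Each $A_\epsilon$ is a contraction and maps short sequences to short sequences. Fix $r$ with $2^r>L$, and let $A$ be any product of $r$ of these operators. Then $AA^*=I$.

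Suppose a nonzero short $v$ had $\|Av\|=\|v\|$. Then $v=A^*(Av)$. On generating functions, $A_\epsilon^*$ acts by $V(x)\mapsto G_\epsilon(x)V(x^2)$, where $G_\epsilon$ generates $g_\epsilon$ and is not a monomial. So it takes a support of diameter $\ell$ to one of diameter at least $2\ell+1$. The support of $v$ would then have diameter at least $2^r-1\ge L$, a contradiction.

There are finitely many products $A$. Up to shifts by multiples of $2^r$, which preserve $\|Av\|$, there are finitely many supporting intervals. By compactness there is $\beta<1$, depending only on the filters, such that $\|Av\|\le\beta\|v\|$ for all these $A$ and all short $v$.

An inner product between atoms $d$ levels apart is either zero or an entry of a periodization of $A_{\epsilon_d}\cdots A_{\epsilon_1}e_m$. This sequence is short and has norm at most $\beta^{\lfloor d/r\rfloor}$. Its $\ell^1$ norm bounds every entry of its periodization, so $\chi_d\le\sqrt L\,\beta^{\lfloor d/r\rfloor}$. ∎

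## 5 Discussion

1. *Variations.* Only Lemma 10 uses the tree. Suppose the atoms of a library all lie in $B$ orthonormal bases, however they are recombined. Then (6) and (7) hold with $q=2$, $\mu=B$ and $N=nB$, so $\Gamma=O(\log^3(eB))$. For packets, (2) and (9) also give the worst-case factor $(2+10\delta)\log n+O(1)$ on $1+\mathcal R^*$. Its leading constant is arbitrarily close to the value $2$ that is optimal in one basis [6].

2. *Limitations.* The constants are large, and the formula for $\kappa$ is not meant as a practical tuning. Proposition 4 shows that the term $\log\mu$ is needed, but we make no such claim for $h^3$. When $\mu$ or $N/n$ grows like a power of $n$, (9) gives only the order $\log M$. For signals with many coefficients near the detection threshold, $\mathcal P$ itself contains a logarithm, which knowledge of the basis would not remove.

3. *Statistical Literature.* Birgé and Massart [2] placed (5) in a general theory of penalized model selection. Leung and Barron [14] and Rigollet and Tsybakov [17] obtained leading constant one on the approximation error by mixing models, and Bellec [1] gives such bounds in probability. These results charge each model a code length fixed in advance. For most models of size $k$ that length must be at least of order $\log\binom nk$. The weights in Lemma 6 avoid this because they depend on $s$ and occur only in the proof. This is in the spirit of Catoni's localized priors [3], applied to aggregation by Mourtada, Vaškevičius and Zhivotovskiy [15].

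   That strong coefficients need not pay a logarithm is known in one basis (Ndaoud [16]) and in regression under a restricted eigenvalue condition (Feng and Zhang [8]). Packet dictionaries need not satisfy such a condition: three Haar packet atoms can be linearly dependent. Jiang and Zhang [10] compete with the best coordinatewise rule in a known basis.

   For a fixed threshold, an entropy of our form with $\kappa=2$ was proposed as a risk estimate by Krim, Tucker, Mallat and Donoho [13]. The graph-counting method behind Lemma 7 is due to Kleitman and Winston [12]; see [18] for a survey. To our knowledge, Lemma 6 and the resulting comparison with the known-basis oracle are new.
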